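# A SHORT PROOF OF STONE'S CONDITIONS FOR OPTIMAL SURVIVOR SEARCH

Claude

*Autonomous unpublished manuscript*

In survivor search, effort is distributed over space and time, at a limited total rate, so as to maximize the chance of reaching a stationary target before it dies. Stone gave multiplier conditions for this problem, assuming that lifetimes have densities on $(0,\infty)$ and uniformly bounded means, and that the detection function has a uniformly bounded nonnegative derivative.

Under the same assumptions we reprove his theorem using only Fubini's theorem, dominated convergence and calculus. For a bounded optimal plan and a positive bounded effort rate, the multiplier is the effort-weighted average of the marginal return, and a single perturbation proves that the conditions are necessary. For a concave detection function, the tangent line inequality proves that they are sufficient, provided all available effort is used whenever the multiplier is positive.

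## 1. Introduction

A missing person may be more likely to be in one place, but less able to survive for long in another. A search party of fixed size must weigh these two considerations at every moment. Theorem 3.2 of Stone [7] describes the balance: under the hypotheses recalled below, an optimal plan searches only where the marginal return is currently highest.

Almost all the work in [7] goes into producing the level $\lambda(s)$ of this highest return at time $s$. Here we write it down at the outset as the *average* return on the effort available at time $s$. Moving a little effort toward the points with above-average return would improve the plan, so these points form a null set. A function that never exceeds its average equals that average almost everywhere that the weight is positive, and this is Stone's condition.

Section 2 fixes the model and reviews earlier treatments. Section 3 contains the proof, followed by a remark on unbounded plans. Section 4 gives an example.

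## 2. Statement of problem

Let $X$ be a Borel subset of $\mathbb R^n$. The data are three Borel functions:

(i) a probability density $p$ on $X$ for the position of the target;

(ii) $\alpha:X\times[0,\infty)\to[0,1]$, where $\alpha(x,\cdot)$ is the distribution function of the finite lifetime of a target at $x$;

(iii) $b:X\times[0,\infty)\to[0,1]$, where $b(x,z)$ is the chance that effort density $z$ detects a target at $x$, and $b(x,0)=0$.

Primes denote derivatives in the second variable. Throughout, we make the standing assumptions of Stone's theorem. For every $x$, the function $\alpha(x,\cdot)$ is absolutely continuous on $(0,\infty)$, the function $b(x,\cdot)$ is differentiable, and

$$
\int_0^\infty t\,\alpha'(x,t)\,dt\le\tau<\infty,\qquad 0\le b'(x,z)\le\kappa<\infty\quad(z\ge0). \tag{2.1}
$$

Being limits of difference quotients, $\alpha'$ and $b'$ may be taken Borel and nonnegative. We write $\iint$ for the Lebesgue integral over $X\times[0,\infty)$, and put

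$$
\hat f(x,t)=\int_0^t f(x,s)\,ds .
$$

A *plan* is a Borel function $\psi:X\times[0,\infty)\to[0,\infty)$ whose accumulated effort $\hat\psi$ is finite. Its probability of finding the target alive is, as in [7, (2.4)],

$$
\mathbf P[\psi]=\iint p(x)\,\alpha'(x,t)\,b\bigl(x,\hat\psi(x,t)\bigr)\in[0,1]. \tag{2.2}
$$

Given an effort rate $m:[0,\infty)\to[0,\infty)$, let $\Psi(m)$ be the class of plans with $\int_X\psi(x,s)\,dx\le m(s)$ for all $s$. These objects are called $m_2$ and $\Psi_2(m_2)$ in [7]. The problem is to maximize $\mathbf P$ over $\Psi(m)$.

The proof of necessity in [7] applies the Dubovitskii–Milyutin theorem in $L_\infty$. It computes three dual cones and obtains multipliers that are only finitely additive set functions. It then has to show that these have densities and that the multiplier of the objective does not vanish.

Later work placed such conditions in wider settings: moving targets in Stone [8], functionals whose Gateaux differential has a kernel in Stromquist and Stone [10], and targets with several states in Discenza and Stone [3]. See also the book [9]. I have not had the full texts of these four works available, so I cannot make a line-by-line comparison with their proofs.

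The proof below uses no result from these works and no multiplier or separation theorem. It also avoids the technical steps of an exchange argument, which transfers effort between two sets chosen anew at each time. No essential supremum has to be proved measurable, no sets have to be selected or matched in measure, and one need not first show that the constraint is tight.

## 3. Necessary and sufficient conditions for optimal plans

Fix a plan $\psi^*$. The marginal return on effort at the point $x$ and time $s$ is the Borel function

$$
D(x,s)=p(x)\int_s^\infty\alpha'(x,t)\,b'\bigl(x,\hat\psi^*(x,t)\bigr)\,dt ,
$$

and $0\le D(x,s)\le\kappa p(x)$. Reversing the order of integration over $\{s\le t\}$ gives

$$
\iint p\,\alpha'\,b'(x,\hat\psi^*)\,\hat f=\iint Df \tag{3.1}
$$

for every Borel $f\ge0$. For $f=1$ the left side is at most $\kappa\tau$. Hence $D$ is integrable, and (3.1) also holds for every bounded Borel $f$.

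The conditions on a multiplier $\lambda:[0,\infty)\to[0,\infty)$ are that, for a.e. $(x,s)$,

$$
D(x,s)\le\lambda(s),\quad\text{with equality if }\psi^*(x,s)>0, \tag{3.2}
$$

and that, for a.e. $s$,

$$
\lambda(s)\int_X\psi^*(x,s)\,dx=\lambda(s)\,m(s). \tag{3.3}
$$

**Theorem 3.1.** *Under the assumptions of Section 2, let $\psi^*\in\Psi(m)$.*

(a) *Suppose that $m$ is positive, bounded and Borel, and that $\psi^*$ is bounded and maximizes $\mathbf P$ among the bounded plans in $\Psi(m)$. Then* (3.2) *and* (3.3) *hold with*

$$
\lambda(s)=\frac1{m(s)}\int_X D(x,s)\,\psi^*(x,s)\,dx. \tag{3.4}
$$

(b) *Suppose that each $b(x,\cdot)$ is concave and that* (3.2) *and* (3.3) *hold for some Borel $\lambda:[0,\infty)\to[0,\infty)$. Then $\psi^*$ maximizes $\mathbf P$ over all of $\Psi(m)$.*

This contains Theorem 3.2 of [7]. Part (a) there assumes in addition that $X$ is compact and $b'>0$. Part (b) there is confined to bounded plans and assumes $\int_X\psi^*\,dx=m$ a.e., which implies (3.3).

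**Proof.** (a) The function $\lambda$ is Borel, and it is finite because $D\le\kappa p$ and $\psi^*$ is bounded. Fix a positive bounded Borel function $q$ on $X$ with integral less than $1$, such as $q(x)=\frac12e^{-\pi|x|^2}$. Put

$$
g(x,s)=q(x)\,\mathbf 1_{\{D(x,s)>\lambda(s)\}},\qquad G(s)=\int_X g(x,s)\,dx,\qquad h=mg-G\psi^* .
$$

Then $0\le G\le 1$ and $h$ is bounded. For $0<\varepsilon\le1$, the function

$$
\psi^*+\varepsilon h=(1-\varepsilon G)\,\psi^*+\varepsilon mg
$$

is bounded and nonnegative, and its integral over $X$ is at most $(1-\varepsilon G)m+\varepsilon mG=m$. It is therefore a bounded plan in $\Psi(m)$.

By the mean value theorem, the difference quotient in $\varepsilon$ of the integrand of $\mathbf P[\psi^*+\varepsilon h]$ is dominated by $\kappa\,t\,p\,\alpha'\sup|h|$, which is integrable by (2.1). Optimality, dominated convergence and (3.1) now give

$$
0\ge\lim_{\varepsilon\downarrow0}\frac{\mathbf P[\psi^*+\varepsilon h]-\mathbf P[\psi^*]}{\varepsilon}
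=\iint Dh=\iint m\,(D-\lambda)\,g .
$$

The last equality holds because $G\int_XD\psi^*\,dx=m\lambda\int_Xg\,dx$ by (3.4). The last integrand is positive where $D>\lambda$ and zero elsewhere, so $D\le\lambda$ a.e.

Using (3.4) once more, we have for a.e. $s$

$$
0\le\int_X(\lambda-D)\,\psi^*\,dx=\lambda\Bigl(\int_X\psi^*\,dx-m\Bigr)\le0 .
$$

Thus $(\lambda-D)\psi^*=0$ a.e., and both (3.2) and (3.3) hold.

(b) Let $\psi\in\Psi(m)$. A concave function lies below its tangent lines, so

$$
b(x,\hat\psi)+b'(x,\hat\psi^*)\,\hat\psi^*\le b(x,\hat\psi^*)+b'(x,\hat\psi^*)\,\hat\psi .
$$

All four terms are nonnegative. Multiplying by $p\alpha'$, integrating and applying (3.1), we get

$$
\mathbf P[\psi]+\iint D\psi^*\le\mathbf P[\psi^*]+\iint D\psi. \tag{3.5}
$$

The case $\psi=0$ shows that $\iint D\psi^*\le1$. For general $\psi$, conditions (3.2) and (3.3) give

$$
\int_XD\psi\,dx\le\lambda m=\int_XD\psi^*\,dx\qquad\text{for a.e. }s.
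$$

Hence $\iint D\psi\le\iint D\psi^*<\infty$, and (3.5) yields $\mathbf P[\psi]\le\mathbf P[\psi^*]$. ∎

**Remark 3.2.** Stone observes that natural optimal plans can be unbounded, and extends sufficiency to a class of such plans when lifetimes are bounded [7, Remark 3.3]. Part (b) above already allows arbitrary plans. Necessity extends as well:

*Under the assumptions of Section 2, if $m$ is positive and Borel and $\psi^*$ maximizes $\mathbf P$ over all of $\Psi(m)$, then* (3.2) *and* (3.3) *hold for some Borel $\lambda$. Neither $m$ nor $\psi^*$ need be bounded.*

To see this, perturb only a bounded part of the plan. Set

$$
u=\min(\psi^*,q),\qquad r(s)=\min\Bigl\{1,\ m(s)-\int_X(\psi^*-u)\,dx\Bigr\}.
$$

Then $\int_Xu\,dx\le r\le1$. Also $r>0$, for if $\int_Xu(x,s)\,dx=0$, then $\psi^*(\cdot,s)=0$ a.e. and $r(s)=\min\{1,m(s)\}$.

Keep $D$ unchanged, and define $\lambda,g,G,h$ as in (a) with $(u,r)$ in place of $(\psi^*,m)$. As before, $h$ is bounded and $u+\varepsilon h\in\Psi(r)$. Therefore

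$$
\psi^*+\varepsilon h=(\psi^*-u)+(u+\varepsilon h)\in\Psi(m).
$$

The limit in (a) gives $0\ge\iint Dh=\iint r(D-\lambda)g$, so $D\le\lambda$ a.e. The last step of (a) then gives $(\lambda-D)u=0$ and $\lambda\,(r-\int_Xu\,dx)=0$ a.e. Since $u$ and $\psi^*$ are positive on the same set, (3.2) follows. Since $\int_Xu\,dx<1$, the equality $r=\int_Xu\,dx$ forces $\int_X\psi^*\,dx=m$, and (3.3) follows.

## 4. Example

We apply part (b) in a case where both the plan and the lifetimes are unbounded. Let $X=[0,\infty)$, $m=1$, and

$$
p(x)=\frac{c\,e^{-x}}{1+x},\qquad \alpha(x,t)=1-e^{-(1+x)t},\qquad b(x,z)=1-e^{-z},
$$

where $c$ normalizes $p$. Then (2.1) holds with $\tau=\kappa=1$. The function $\rho(t)=\sqrt{2t/(1+t)}$ is increasing. Define

$$
\psi^*(x,t)=\begin{cases}\rho(t)-x+(1+t)\rho'(t)&\text{if }x<\rho(t),\\ 0&\text{otherwise.}\end{cases}
$$

This plan is unbounded near $t=0$. For $t>0$,

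$$
\int_X\psi^*\,dx=\tfrac12\rho^2+(1+t)\rho\rho'=1,\qquad \hat\psi^*(x,t)=(1+t)\max\{\rho(t)-x,0\}.
$$

The first identity gives (3.3), and the second gives

$$
D(x,s)=c\int_s^\infty\exp\bigl(-t-(1+t)\max\{x,\rho(t)\}\bigr)\,dt .
$$

Take $\lambda(s)=D(0,s)$. Then $D(x,s)\le\lambda(s)$, with equality for $x<\rho(s)$ because $\rho$ increases. So (3.2) holds, and $\psi^*$ is optimal in $\Psi(1)$. The same plan can be found by optimizing at each time separately, as described in [7, Section 2].

## Acknowledgment

The model, the conditions (3.2) and the formula for the directional derivative are due to Stone [7]. The proof of (b) is his concavity argument, applied before integration instead of after it.

The device of shifting mass toward choices with above-average payoff comes from game theory. It appears in Brown and von Neumann [2] and Nash [5], and for continuous strategy spaces in Hofbauer, Oechssler and Riedel [4]. The direction $h$ is a variant of their vector field. Closely related mixing arguments give first-order conditions for a single probability measure; see Santambrogio [6, Chapter 7] and Bertucci [1, Section 7.1.1], where the derivative is normalized to have mean zero. What is contributed here is the use of this device at all times simultaneously to produce Stone's multiplier.
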